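# A coding-theoretic limit on exact Sign-Perturbed-Sums (SPS) regions with certified boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sign-Perturbed-Sums (SPS) builds a confidence region for a $d$-dimensional regression parameter from $n$ data and a table of $m-1$ sign strings. A known certificate, which does not involve the noise, guarantees that the region of nominal confidence $1-q/m$ is bounded. We ask how high this confidence can be if the table must always pass the certificate and must also be exact, that is, give the nominal coverage for every $q$ and every independent symmetric noise. For $d\ge3$, $n\ge2d$ and almost every choice of regressors, we prove that such a table exists if and only if $m/q\le M(n,d)$. Here $2M(n,d)$ is the largest size of a self-complementary binary code of length $n$ and minimum distance at least $d$. The limit applies to every random table independent of the noise, even one tailored to the regressors. With $n=2d$, confidence $1-1/n$ is attainable if and only if a Hadamard matrix of order $n$ exists, and nothing above 50% is attainable for odd $d$. If exactness is given up, redrawing the offending strings ensures boundedness and changes the coverage by at most $(1+o(1))\sqrt{2/(\pi n)}$, where the constant is sharp.

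*Key words:* System identification; confidence regions; randomisation tests; binary codes.

## 1 Introduction

Suppose that $n$ observations are generated by

$$Y_t=\varphi_t^\top\theta^*+N_t,\qquad t=1,\dots,n,$$

where the regressors $\varphi_t\in\mathbb R^d$ are deterministic and $\theta^*$ is unknown. The noise terms $N_t$ are independent and symmetric about zero. They may have different distributions, and they may have atoms.

The SPS algorithm [5] uses a *table* of sign strings $\alpha_1,\dots,\alpha_{m-1}\in\{\pm1\}^n$, together with the reference string $\alpha_0=\mathbf 1=(1,\dots,1)$. With $R_n=\frac1n\sum_t\varphi_t\varphi_t^\top$, it computes

$$v_i(\theta)=\Big\|\frac1nR_n^{-1/2}\sum_{t=1}^n\alpha_{i,t}\varphi_t(Y_t-\varphi_t^\top\theta)\Big\|,\qquad i=0,\dots,m-1.$$

These values are sorted in increasing order, and ties are broken by an independent uniform permutation. For $1\le q<m$, the region $\widehat\Theta_n$ consists of the $\theta$ at which $v_0(\theta)$ has rank at most $m-q$.

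We allow the table to have any distribution, possibly depending on the regressors, provided that it is independent of the noise. For given regressors, we call the table *exact* if the rank of $v_0(\theta^*)$ is uniform on $\{1,\dots,m\}$ under every noise of the above kind. Equivalently, $\mathbb P\{\theta^*\in\widehat\Theta_n\}=1-q/m$ for every $q$ and every such noise. The standard table, made of independent fair signs, is exact [5], but it sometimes produces unbounded regions.

### 1.1 Problem statement and contribution of this study

Carè [4] identified the strings that can cause unboundedness, and his condition has since been used in the sample complexity analysis of SPS [12]. When any $d$ regressors span $\mathbb R^d$, the offending strings are those with fewer than $d$ signs of one kind. A table with at most $q-1$ of them is certified to give a bounded region. For $q=1$ and noise with a density, the certificate is also necessary for almost sure boundedness.

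Two exact tables that always pass the certificate are proposed in [4]. They hold the signs constant on blocks of length at least $d$, and reach confidence $1-2^{1-\lfloor n/d\rfloor}$. This raises the following question: *what is the highest confidence that any exact table can offer while always passing the certificate?*

Theorem 1 gives the answer for $d\ge3$, $n\ge2d$ and generic regressors: it is $1-1/M(n,d)$, where $M(n,d)$ is a packing number from coding theory. In the example $n=10$, $d=3$ of [4], blocks reach 75%, while the optimum lies between 96.8% and 97.3%. For 95% confidence and $d\ge9$, blocks need $6d$ data, while the minimum is $2d$ for even $d$ and $2d+1$ for odd $d$.

The construction that attains the limit combines a code with the random re-centring of Hemerik and Goeman [6] and Ramdas et al. [10]. Our main contribution is the converse. Earlier work gives sufficient conditions for exactness, and examples in which dropping the group structure invalidates a test [10,11]. We need instead a condition that *every* exact table satisfies, although exactness is required for only one statistic, determined by one set of regressors.

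Related packing problems have appeared in two other settings. Koning and Hemerik [7] use group codes, including groups of orthogonal sign strings, to increase the power of invariance tests. Barber and Ramdas [3] use families of mutually balanced permutations to bound the level inflation of balanced permutation tests by essentially a factor of two.

Section 2 collects the facts that we use, and Section 3 contains the main theorem. Section 4 gives its implications and shows, in Theorem 2, that the limit disappears if a small coverage error is accepted.

## 2 Technical preliminaries

Let $\Phi$ be the $n\times d$ matrix with rows $\varphi_t^\top$, and let $P=\Phi(\Phi^\top\Phi)^{-1}\Phi^\top$. We use two assumptions.

**A1.** $n\ge2d$, and any $d$ regressors span $\mathbb R^d$.

**A2.** $P_{tu}\ne0$ for all $t\ne u$.

A1 is in force throughout. For $n\ge2d$, both assumptions hold outside a proper algebraic set of matrices $\Phi$, hence for almost every $\Phi$.

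Products of vectors are taken entrywise. Writing $N=(N_1,\dots,N_n)$, we have

$$n\,v_i(\theta^*)^2=\|P(\alpha_iN)\|^2.\tag{1}$$

Opposite strings give the same function $v_i$, so we usually regard strings as elements of the group $\Omega=\{\pm1\}^n/\{\pm\mathbf 1\}$.

A string is *admissible* if its number of minus signs lies between $d$ and $n-d$. A table is *$q$-certified* if, with probability one, at most $q-1$ of $\alpha_1,\dots,\alpha_{m-1}$ are inadmissible. As in [4], put

$$Q_i=\frac1n\sum_t\alpha_{i,t}\varphi_t\varphi_t^\top,\qquad K_i=R_n-Q_iR_n^{-1}Q_i.$$

**Fact 1** ([4], Theorem 1 and Fact 1). *The matrix $K_i$ is positive definite if and only if $\alpha_i$ is admissible. If this holds for at least $m-q$ indices $i\ge1$, then $\widehat\Theta_n$ is bounded.*

**Fact 2.** *Let $q=1$ and let the noise have a density. Then $\widehat\Theta_n$ is almost surely bounded if and only if the table is $1$-certified.*

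Indeed, a non-constant inadmissible string makes the region unbounded almost surely ([4], Fact 2 and Section 4.1). A constant string makes it all of $\mathbb R^d$ whenever the tie-break ranks that string above the reference. For $q\ge2$, the certificate is only a sufficient condition.

**Fact 3** (re-centring [6,10]). *Let $c_0,\dots,c_{m-1}$ be any strings and let $\varpi$ be a uniform permutation of $\{0,\dots,m-1\}$. The table $\alpha_i=c_{\varpi(0)}c_{\varpi(i)}$ is exact.*

To see this, note that $N'=c_{\varpi(0)}N$ is independent of $\varpi$, by the symmetry of the noise. The values (1) equal $\|P(c_{\varpi(i)}N')\|^2$, so they are exchangeable.

Finally, call a set of strings a *code* if the product of any two distinct members is admissible. Let $M(n,d)$ be the largest size of a code. Adding the opposite strings shows that $2M(n,d)$ is the largest size of a binary code of length $n$ and minimum distance at least $d$ that is closed under complementation. Under A1, $M(n,d)\ge2$.

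## 3 The highest certified confidence of an exact table

**Theorem 1.** *Let $d\ge3$ and fix regressors satisfying A1 and A2. Every exact table satisfies*

$$\mathbb E\,\#\{i\ge1:K_i\text{ is singular}\}\ \ge\ \frac{m}{M(n,d)}-1.\tag{2}$$

*Moreover, for $1\le q<m$, an exact $q$-certified table exists if and only if*

$$\frac mq\le M(n,d).$$

The certificate compares each string only with the reference. The next lemma shows that exactness forces the same comparison between any two strings of the table.

For $m\ge3$, let $(i,j)$ be a uniform ordered pair of distinct indices in $\{1,\dots,m-1\}$, independent of everything else. Define the symmetric function

$$\nu(a,b)=\mathbb P\{\alpha_i=a,\ \alpha_j=b\},\qquad a,b\in\Omega.$$

**Lemma 1.** *Under the assumptions of Theorem 1, if the table is exact and $m\ge3$, then*

$$\nu(a,b)=\nu(a,ab)\quad\text{for every }a\in\Omega\text{ and every admissible }b.\tag{3}$$

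*Proof.* For $x\in\Omega$ and $r\in\mathbb R^n$, put

$$f_x(r)=\|P(xr)\|^2,\qquad g_x(r)=f_{\mathbf 1}(r)-f_x(r).$$

We vary the noise magnitudes $r$ and examine what exactness requires when two of the values $f_x(r)$ cross.

*Step 1: two identities at a tie.* If $v_0(\theta^*)$ has rank $k$, it is ranked above both $v_i(\theta^*)$ and $v_j(\theta^*)$ with probability $\frac{(k-1)(k-2)}{(m-1)(m-2)}$. The average over $k=1,\dots,m$ is $1/3$.

Apply this to the noise $N=sr$, where $r$ is fixed and $s$ is a uniform sign string. The triple $(s,s\alpha_i,s\alpha_j)$ equals $(x,y,z)\in\Omega^3$ with probability $\nu(xy,xz)/|\Omega|$. Hence, by (1),

$$\sum_{x,y,z\in\Omega}\nu(xy,xz)\,\omega_r(x,y,z)=\frac{|\Omega|}3\qquad\text{for all }r\in\mathbb R^n.\tag{4}$$

Here $\omega_r(x,y,z)=1/\ell$ if $f_x(r)$ is the maximum of the list $f_x(r),f_y(r),f_z(r)$ and the maximum occurs $\ell$ times. Otherwise $\omega_r(x,y,z)=0$.

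For $a\ne\mathbf 1$, call $r$ a *simple tie for $a$* if $g_a(r)=0$, $\nabla g_a(r)\ne0$, and $\{\mathbf 1,a\}$ is the only pair of distinct elements of $\Omega$ with equal values of $f$ at $r$. Given such an $r$, choose nearby points $r^+$ and $r^-$ with $g_a(r^+)>0>g_a(r^-)$ and with all other comparisons unchanged. Only the following terms of (4) can differ between the three points.

| Triples | at $r^+$ | at $r^-$ | at $r$ |
|---|---|---|---|
| orderings of $\mathbf 1,a,c$, with $g_c(r)>0$ | $2\nu(a,c)$ | $2\nu(a,ac)$ | $\nu(a,c)+\nu(a,ac)$ |
| containing both $\mathbf 1$ and $a$, and nothing else | $\nu(a,a)+\nu(a,\mathbf 1)$ | $\nu(a,a)+\nu(a,\mathbf 1)$ | $\frac23\nu(a,a)+\frac43\nu(a,\mathbf 1)$ |

Comparing $r^+$ with $r^-$ gives

$$\sum_{c:\ g_c(r)>0}\big[\nu(a,c)-\nu(a,ac)\big]=0.\tag{5}$$

Comparing the value at $r$ with the average of the values at $r^+$ and $r^-$ gives

$$\nu(a,a)=\nu(a,\mathbf 1).\tag{6}$$

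*Step 2: simple ties exist.* Fix a time index $t$. Represent each $x\in\Omega$ by the string with $x_t=1$, and let $I_x=\{u:x_u=-1\}$. Then

$$g_x(r)=4\sum_{u\in I_x,\ w\notin I_x}P_{uw}r_ur_w.$$

Every $g_x$ vanishes at the coordinate vector $e_t$, and

$$\frac{\partial g_x}{\partial r_u}(e_t)=2P_{tu}(1-x_u).\tag{7}$$

By A2, the gradients $\nabla g_x(e_t)$ satisfy exactly the same linear relations as the vectors $\mathbf 1-x$.

Suppose that $|I_a|\ge2$. In a suitable small neighbourhood of $e_t$, the zeros of $g_a$ form a connected analytic hypersurface $\mathcal Z$ on which $\nabla g_a\neq0$. We claim that simple ties for $a$ are dense in $\mathcal Z$. By analyticity, it suffices to show that if $x\ne y$ and $f_x=f_y$ on all of $\mathcal Z$, then $\{x,y\}=\{\mathbf 1,a\}$.

For such $x$ and $y$, the gradient of $f_x-f_y$ at $e_t$ is a multiple of $\nabla g_a(e_t)$. Thus $x-y$ is a nonzero multiple of $\mathbf 1-a$. After exchanging $x$ and $y$ if necessary, we have $y=xa$, and $x$ equals $1$ on $I=I_a$.

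Let $J=I_x$, and let $J'$ be the complement of $I\cup J$, which contains $t$. Then

$$g_a(r)=4r_I^\top(P_{IJ'}r_{J'}+P_{IJ}r_J),\qquad f_x(r)-f_y(r)=4r_I^\top(P_{IJ'}r_{J'}-P_{IJ}r_J).$$

Near $e_t$, the second expression vanishes whenever the first does. Varying $r_I$ shows that $P_{IJ'}r_{J'}$ and $P_{IJ}r_J$ are linearly dependent for all $r$ near $e_t$. This is a polynomial condition, so it holds for all $r$.

Suppose that $J\ne\emptyset$. The columns of $P_{I,I^c}$ are nonzero by A2, and the dependence just found makes them all parallel. On the other hand,

$$P_{I,I^c}=\Phi_I(\Phi^\top\Phi)^{-1}\Phi_{I^c}^\top.$$

Both $I$ and $I^c$ have at least two elements, and one of them has at least $d$. By A1, one of $\Phi_I,\Phi_{I^c}$ has rank $d$ and the other has rank at least two. So $P_{I,I^c}$ has rank at least two, a contradiction. Therefore $J=\emptyset$, $x=\mathbf 1$ and $y=a$, as claimed.

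The case $a=\mathbf 1$ of (3) is trivial. The case $a=b$ now follows from (6), since $|I_b|\ge d$. From here on, $\mathbf 1,a,b$ are distinct.

*Step 3: isolating one term of (5).* Partition the time indices into cells according to the value of $(a_u,b_u)$. The partition does not depend on the representatives, and it has three or four nonempty cells. Choose $t$ in a smallest nonempty cell.

If there are four cells, $I_a$ is a union of two of them. If there are three, call them $C_0\ni t$, $C_1$ and $C_2$, in increasing order of size. The string $b$ separates one cell from the other two, with at least $d\ge3$ indices on each side. Hence

$$|C_1|\ge2,\qquad|C_2|\ge d.\tag{8}$$

In both cases $|I_a|\ge2$, so Step 2 applies.

The vectors $\mathbf 1-a$ and $\mathbf 1-b$ are linearly independent. By (7), the equations $g_a=g_b=0$ therefore define, near $e_t$, a connected analytic manifold $\mathcal X\subset\mathcal Z$ along which the two gradients are independent. We claim that no $g_c$ with $c\notin\{\mathbf 1,a,b\}$ vanishes on all of $\mathcal X$.

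If one did, (7) would give

$$\mathbf 1-c=\kappa_1(\mathbf 1-a)+\kappa_2(\mathbf 1-b)$$

for some real $\kappa_1,\kappa_2$. With four cells, this forces $\kappa_1,\kappa_2,\kappa_1+\kappa_2\in\{0,1\}$, and so $c\in\{\mathbf 1,a,b\}$, which was excluded.

With three cells, $c$ is constant on each cell, so $I_a,I_b,I_c$ are $C_1$, $C_2$ and $C_1\cup C_2$ in some order. Put $B_{kl}(r)=r_{C_k}^\top P_{C_kC_l}r_{C_l}$. Then $g_a,g_b,g_c$ are, in some order,

$$4(B_{01}+B_{12}),\qquad4(B_{02}+B_{12}),\qquad4(B_{01}+B_{02}).$$

It follows that $B_{12}=0$ on $\mathcal X$. Along a curve $e_t+\varepsilon h+O(\varepsilon^2)$ in $\mathcal X$, we have $B_{12}=\varepsilon^2B_{12}(h)+O(\varepsilon^3)$. So $B_{12}(h)=0$ for every tangent vector $h$, that is, whenever

$$\sum_{u\in C_1}P_{tu}h_u=\sum_{u\in C_2}P_{tu}h_u=0.\tag{9}$$

Write $P_{uw}=\psi_u^\top\psi_w$, where $\psi_u=(\Phi^\top\Phi)^{-1/2}\varphi_u$. By (8) and A1, the span of $\{\psi_u:u\in C_1\}$ contains a nonzero vector $\psi$ orthogonal to $\psi_t$, and $\{\psi_u:u\in C_2\}$ spans $\mathbb R^d$. Choose $h$ such that

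$$\sum_{u\in C_1}h_u\psi_u=\sum_{u\in C_2}h_u\psi_u=\psi.$$

Then (9) holds, but $B_{12}(h)=\|\psi\|^2>0$. This contradiction proves the claim.

By analyticity, there is a point $r_0\in\mathcal X$ at which $g_c\ne0$ for all $c\notin\{\mathbf 1,a,b\}$. The restriction of $g_b$ to $\mathcal Z$ takes both signs arbitrarily close to $r_0$. By Step 2, there are two simple ties for $a$ near $r_0$ at which $g_b$ has opposite signs and every other $g_c$ has the same sign. Subtracting the two instances of (5) leaves $\nu(a,b)-\nu(a,ab)=0$. □

*Proof of Theorem 1.* Inequality (2) is trivial for $m=2$, so let $m\ge3$. Summing (3) over all $a$ and all admissible $b$ gives

$$\mathbb P\{\alpha_j\text{ is admissible}\}=\mathbb P\{\alpha_i\alpha_j\text{ is admissible}\}.$$

Denote this common value by $1-\beta$. By Fact 1, the left-hand side of (2) is $(m-1)\beta$.

Form a graph on $\{0,\dots,m-1\}$ by joining distinct $k$ and $l$ when $\alpha_k\alpha_l$ is inadmissible. Its expected number of edges is

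$$(m-1)\beta+\binom{m-1}2\beta=\binom m2\beta,$$

so its average degree $D$ has expectation $(m-1)\beta$. By Turán's theorem [1], a graph with $m$ vertices and average degree $D$ has an independent set of size at least $m/(D+1)$. The strings indexed by an independent set are distinct and form a code. Thus $D\ge m/M(n,d)-1$ for every realisation of the table, and taking expectations proves (2).

For a $q$-certified table, the left-hand side of (2) is at most $q-1$. Hence $m/q\le M(n,d)$.

Conversely, let $m\le qM(n,d)$. List $m$ strings from a largest code, using none more than $q$ times, and re-centre the list as in Fact 3. The resulting table is exact. Its only inadmissible strings come from other copies of $c_{\varpi(0)}$, and there are at most $q-1$ of these. □

## 4 Some implications

In Sections 4.1 and 4.2 we work under the assumptions of Theorem 1. The constructions themselves need only A1.

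### 4.1 On designing exact algorithms with bounded regions

**Pairwise rejection.** A code can be generated at random. Draw strings uniformly, and accept a candidate only if its product with every previously accepted string is admissible. Stop at $m$ strings, and re-centre them.

Let $p_{n,d}=2^{-n}\sum_{k=d}^{n-d}\binom nk$. Each candidate is accepted with probability at least $1-(m-1)(1-p_{n,d})$. Whenever this number is positive, the procedure terminates almost surely and gives an exact $1$-certified table.

**Deterministic tables.** Deterministic Block SPS [4] uses a subgroup of $\Omega$. This feature is unavoidable.

**Corollary 1.** *Under the assumptions of Theorem 1, a non-random table of admissible strings is exact if and only if $\alpha_0,\dots,\alpha_{m-1}$ are distinct in $\Omega$ and form a subgroup.*

*Proof.* Re-centring a subgroup only reorders its non-reference elements, so Fact 3 gives sufficiency. Necessity is trivial for $m=2$. For $m\ge3$ and distinct $k,l\ge1$, Lemma 1 gives

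$$\nu(\alpha_k,\alpha_k\alpha_l)=\nu(\alpha_k,\alpha_l)>0.$$

Hence $\alpha_k\alpha_l$ is one of $\alpha_1,\dots,\alpha_{m-1}$. In particular, it is admissible, so $\alpha_k\ne\alpha_l$. □

The deterministic solutions are therefore the *linear* self-complementary codes of minimum distance at least $d$.

For $n=10$ and $d=3$, take the ten vectors of weight two or three in $\mathbb F_2^4$ as the columns of a parity-check matrix. They are distinct and nonzero, they span $\mathbb F_2^4$, and they sum to zero. The resulting linear code has 64 words, has minimum distance at least three, and contains the all-ones word. It gives a deterministic table with $m=32$.

No binary code of length ten and minimum distance three has more than 72 words [9]. Thus $32\le M(10,3)\le36$. Since the order of a subgroup is a power of two, $m=32$ is optimal among deterministic tables.

### 4.2 On the smallest sample sizes

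For $n<2d$ there is no admissible string. For $n=2d$, a code is a set of mutually orthogonal sign vectors. Such a set has at most $n$ members, with equality exactly when they form a Hadamard matrix. Moreover, three mutually orthogonal sign vectors exist only if $4$ divides $n$ [8]. Theorem 1 therefore gives the following.

**Corollary 2.** *Let $n=2d$, $d\ge3$, and assume A1 and A2. If $d$ is odd, no exact $q$-certified table has confidence $1-q/m>1/2$. If $d$ is even, the confidence is at most $1-1/n$, and this value is attainable if and only if a Hadamard matrix of order $n$ exists.*

Randomisation can be essential here. Suppose that $m$ orthogonal strings form a subgroup, and represent them with first entry $+1$. The sum of all their entries is $n$, because every string except $\mathbf 1$ sums to zero. Each coordinate contributes either $0$ or $m$ to this sum. So $m$ is a power of two that divides $n$. For $n=20$ this allows at most $m=4$, which is attained by repeating a Hadamard matrix of order four five times.

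The best confidence levels for $q=1$ compare as follows.

| $(n,d)$ | Block SPS [4] | Best deterministic table | Best table |
|---|---|---|---|
| $(10,3)$ | $3/4$ | $31/32$ | between $31/32$ and $35/36$ |
| $(18,9)$ | $1/2$ | $1/2$ | $1/2$ |
| $(20,10)$ | $1/2$ | $3/4$ | $19/20$ |

We can now justify the sample sizes announced in Section 1.1. Hadamard matrices of orders $20,24,28,32,36$ exist [8]. Juxtaposing twenty rows from such matrices gives twenty orthogonal strings of any length $n\ge20$ divisible by four. So $n=2d$ suffices for 95% confidence when $d\ge10$ is even.

For odd $d\ge9$, deleting one coordinate from the strings of length $2d+2$ shows that $M(2d+1,d)\ge20$. Corollary 2 rules out $n=2d$. In comparison, the block construction needs $2^{\lfloor n/d\rfloor-1}\ge20$, that is, $n\ge6d$.

### 4.3 On giving up exactness

The simplest way to enforce boundedness is to redraw each string until it is admissible. The strings are then independent and uniform among the admissible ones. Under the assumptions of Theorem 1, this table is not exact for any $m\ge3$, since $\nu(b,b)>0=\nu(b,\mathbf 1)$ for admissible $b$. Its coverage error is nevertheless small for large $n$.

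Put $\gamma_n=2^{-n}\binom n{n/2}$ for even $n$, and $\gamma_n=0$ for odd $n$.

**Theorem 2.** *Assume A1, and let the strings be independent and uniform among the admissible ones. Then $\widehat\Theta_n$ is bounded and, for all $q$, $m$ and every independent symmetric noise,*

$$\Big|\mathbb P\{\theta^*\notin\widehat\Theta_n\}-\frac qm\Big|\le\frac{\gamma_n}{n-2d+1}+\frac54(n-1)^{-2/3}.\tag{10}$$

*If $n=2d$ and $d\ge3$ is odd, there are regressors satisfying A1 and A2, and a noise, for which*

$$\sup_{q,m}\Big(\mathbb P\{\theta^*\notin\widehat\Theta_n\}-\frac qm\Big)\ge\gamma_n-\frac54(n-1)^{-2/3}.\tag{11}$$

The proof is in Appendix A. Since $\gamma_n\sim\sqrt{2/(\pi n)}$ along even $n$, the leading constant is sharp. Thus, for $n=2d$ with $d$ odd, exact certified tables stop at 50%, whereas redrawing approaches any prescribed confidence as $d$ grows.

## 5 Conclusions

For $d\ge3$, $n\ge2d$ and regressors satisfying A1 and A2, the highest confidence of an exact SPS table with certified boundedness is $1-1/M(n,d)$. A re-centred code attains it, and no other distribution of the signs does better. For $q=1$ and noise with a density, this is a limit on almost sure boundedness itself.

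The converse does not cover $d\le2$, or tables that give the nominal coverage for only one value of $q$. Nor does it cover regions with $q\ge2$ that are bounded without passing the certificate.

## A Proof of Theorem 2

Boundedness follows from Fact 1.

**Reduction.** Condition on the noise magnitudes $r$, so that $N=sr$ with $s$ uniform on $\{\pm1\}^n$. Put $f(s)=\|P(sr)\|^2$. The tie-break can be realised by independent uniform labels in $[0,1]$. We therefore work on $\{\pm1\}^n\times[0,1]$ with the uniform measure, and order its points $z=(s,\xi)$ lexicographically by $(f(s),\xi)$.

Let $U(z)$ be the measure of the set of points above $z$. Then $U$ is uniform on $[0,1]$. Write $A_u=\{U<u\}$, and define

$$(Th)(s,\xi)=\mathbb E\,h(s\alpha,\xi'),$$

where $\alpha$ is a uniform admissible string and $\xi'$ is an independent label. Given the reference point $z$, the perturbed values are ranked above it independently, each with probability

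$$p(z)=(T1_{A_{U(z)}})(z).$$

Let $\zeta$ be the $q$-th smallest of $m-1$ further independent uniform variables. The parameter $\theta^*$ is excluded when at most $q-1$ values are ranked above the reference. Hence

$$\mathbb P\{\theta^*\notin\widehat\Theta_n\}=\mathbb P\{p<\zeta\},\qquad\mathbb E\zeta=q/m.\tag{12}$$

**Eigenvalues.** The operator $T$ annihilates functions whose average over $\xi$ is zero. Each product of $k$ distinct coordinates of $s$ is an eigenfunction, with an eigenvalue $\lambda_k$ that vanishes for odd $k$.

Let $G=\sum_{j=d}^{n-d}\binom nj$. For even $k\ge2$, such a product sums to zero over all strings, and the two inadmissible tails contribute equally. Thus

$$\lambda_k=-\frac2G\,[x^{d-1}]\,(1-x)^{k-1}(1+x)^{n-k},$$

where $[x^{d-1}]$ extracts the coefficient of $x^{d-1}$.

For even $k$ with $2\le k<n$, we have $|\lambda_k|\le|\lambda_2|$. This is a known inequality for Krawtchouk polynomials, and we include a short proof. Write $n-3=2L+e$ with $e\in\{0,1\}$. The polynomial above has the form

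$$(1-x^2)(1+x)^e\prod_{l=1}^L(1+x^2\pm2x).$$

Expanding the product gives a signed sum of polynomials

$$(2x)^j(1-x^2)(1+x^2)^{L-j}(1+x)^e.$$

Each has nonnegative coefficients up to degree $L+1\ge d-1$, because $\binom{L-j}{l}\ge\binom{L-j}{l-1}$ when $j+2l\le L+1$. The coefficient of $x^{d-1}$ is therefore largest in absolute value when all signs are positive, which is the case $k=2$.

Since $2\binom{n-1}{d-1}\le\binom nd$ and $G\ge(n-2d+1)\binom nd$, we obtain

$$|\lambda_2|=\frac2G\binom{n-1}{d-1}\frac{n-2d+1}{n-1}\le\frac1{n-1},\qquad|\lambda_n|\le\frac1{n-2d+1}.\tag{13}$$

**Parity.** For even $n$, the eigenvalue $\lambda_n$ of $\chi(s)=s_1\cdots s_n$ can have modulus one. To control its contribution we use the fact that $f$ is quadratic. We claim that

$$|\mathbb E[\chi1_{A_u}]|\le\gamma_n.\tag{14}$$

The argument is that of Aspnes et al. [2]. After averaging over $\xi$, the indicator $1_{A_u}$ is a convex combination of indicators of sets $\{f>\kappa\}$, where $\kappa$ is not a value of $f$. It suffices to treat these sets. Both $f$ and $\chi$ are even functions, so we may fix $s_n=1$.

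Let $\phi$ be either $f-\kappa$ or $\kappa-f$. Suppose that $\chi\phi<0$ at fewer than

$$\sum_{j\le n/2-2}\binom{n-1}j=2^{n-1}\Big(\frac12-\gamma_n\Big)$$

points of $\{\pm1\}^{n-1}$. Some nonzero multilinear polynomial $h$ of degree at most $n/2-2$ then vanishes at all these points, so $\mathbb E[\chi\phi h^2]>0$. But $\phi h^2$ has degree at most $n-2$ and is therefore orthogonal to $\chi$, a contradiction. It follows that $|\mathbb E[\chi\operatorname{sign}(f-\kappa)]|\le2\gamma_n$, which gives (14).

**The upper bound.** By (13),

$$T1_{A_u}=u+\lambda_n\mathbb E[\chi1_{A_u}]\,\chi+\rho_u,\qquad\mathbb E\rho_u^2\le\frac1{4(n-1)^2}.$$

Put $\eta=(n-1)^{-2/3}$ and $\delta=\gamma_n/(n-2d+1)+\eta$. Chebyshev's inequality and (14) give

$$\mathbb P\{|T1_{A_u}-u|\ge\delta\}\le\mathbb P\{|\rho_u|\ge\eta\}\le\eta/4.\tag{15}$$

If $p<x$ and $U\ge x+\delta$, then $T1_{A_{x+\delta}}<x$. If $p\ge x$ and $U<x-\delta$, then $T1_{A_{x-\delta}}\ge x$. By (15), each of these events has probability at most $\eta/4$. Hence

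$$|\mathbb P\{p<x\}-x|\le\delta+\eta/4\qquad\text{for all }x\in[0,1].$$

Substituting this in (12) and averaging over $r$ proves (10).

**The lower bound.** Let $n=2d$ with $d\ge3$ odd, and let $N=s$. Denote by $\Sigma_1$ and $\Sigma_2$ the sums of the first and the last $d$ coordinates of $s$. Both sums are odd.

Take the column space of $\Phi$ to be spanned by the zero-sum vectors supported on the first half, together with the vector equal to $-\sin\vartheta$ on the first half and $\cos\vartheta$ on the second. Then

$$f(s)=d+\frac{(\Sigma_2\cos\vartheta-\Sigma_1\sin\vartheta)^2-\Sigma_1^2}{d}.$$

Let $A=\{|\Sigma_2|>|\Sigma_1|\}$ and $E=\{\Sigma_1+\Sigma_2=0\}$. Note that $\mathbb P(E)=\gamma_n$ and $u=\mathbb P(A)<1/2$.

When $\Sigma_2=\mp\Sigma_1$, we have $f=d\pm\Sigma_1^2\sin(2\vartheta)/d$. So, for small $\vartheta>0$, all values of $f$ on $A$ exceed all its values on $E$, and these exceed all its remaining values. These strict inequalities survive a small perturbation of $\Phi$, which we choose so that A1 and A2 hold.

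The function $\chi$ is constant on $E$, and multiplication by an admissible string reverses $\chi$. Therefore $T1_E=0$ on $E$, and $p\le T1_A$ on $A\cup E$.

Reversing the first $d$ signs preserves $A$ and reverses $\chi$, so $\mathbb E[\chi1_A]=0$. Since $A=A_u$ up to a null set, we have $T1_A=u+\rho_u$. By (15),

$$\mathbb P\{p\le u+\eta\}\ge u+\gamma_n-\eta/4.$$

Finally, let $m\to\infty$ with $q/m\to x\in(u+\eta,1)$. Then $\zeta\to x$ in probability, and (12) shows that the supremum in (11) is at least $u+\gamma_n-\eta/4-x$. Letting $x$ decrease to $u+\eta$ proves (11). □
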